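# Worst-case iteration exponents of the exchange method for semi-infinite programming at a minimizer of order q

Claude

*Autonomous unpublished manuscript*

We count the iterations that the exchange method needs to reduce the constraint violation of a nonconvex semi-infinite program to $\delta$. We assume smooth constraints, a compact initial relaxation, and a unique solution with growth of order $q>1$ at which the Mangasarian–Fromovitz condition holds. No iterate may have an objective value above the optimal one. For every $q$, every number $n\ge2$ of variables and every index dimension $m$, we find the exact worst-case exponent of $1/\delta$, both for $C^2$ objectives and for those whose gradient is nonzero at the solution. For $C^\infty$ objectives we find it when $m\le n-2$, $q\le n+1$ or $n=2$, and give two-sided bounds otherwise. In the plane this last exponent is determined by cusps and changes form at $q=2,6,12,20,\dots$. The exponent for the distance to the solution is found in all cases.

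*Keywords:* Semi-infinite programming; Exchange method; Convergence rate; Lower bound

## 1. Introduction

The subject of this paper is the semi-infinite programming (SIP) problem

$$
\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0,\ \ t\in T,\tag{1}
$$

where $x\in\mathbb R^n$, $n\ge2$, and $T\subset\mathbb R^m$ is compact. No convexity is assumed. The *violation* of $x$ is $\max_{t\in T}g(x,t)$. A feasible point $x^*$ is a *strict local minimizer of order $q$* if $f(x)-f(x^*)\ge c\|x-x^*\|^q$ for some $c>0$ and all feasible $x$ near $x^*$.

The exchange method of Blankenship and Falk [2] solves a subproblem with finitely many constraints, adds a most violated constraint, and repeats. Wu, Li, Qi and Zhou [15] studied a version based on the KKT systems of the subproblems. They proved that a bounded run reaches any tolerance $\delta>0$ in finitely many steps. They also bounded the error of an iterate $x^k$ near a minimizer of order $q$ by its violation $\delta_k$:

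$$
\|x^k-x^*\|=O(\delta_k^{1/q}).\tag{2}
$$

This estimate assumes the Mangasarian–Fromovitz condition and $f(x^k)\le f(x^*)$. Neither result says how many iterations are needed.

Several related estimates are known. A volume argument bounds the number of iterations by $O(\delta^{-n})$ [10], and the dependence on $n$ can be exponential [14]. Still's analysis [13] shows that suitable uniform grids give violation $\delta$ with $O(\delta^{-m/2})$ points. Rates of order $1/k$ are available for classes of convex problems with strongly convex objective [4,11]. Seidel and Küfer [12] give an example with only linear convergence, and a modified method that converges quadratically at nondegenerate solutions. These results do not determine how the iteration count of the exchange method depends on $q$.

In this paper we determine how far (2) can be turned into a rate in $k$. We work with smooth $g$, a unique solution, a compact initial relaxation and the hypotheses of (2). Let $\delta^{-\alpha+o(1)}$ be the worst-case number of iterates whose violation exceeds $\delta$. We show that $\alpha=m(q-1)/(2q)$ if $m\le n-2$. If $m\ge n-1$, then $\alpha$ has the form

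$$
A(\lambda)=\frac12\max\Big\{\frac{(n-2)(q-1)}{q},\ n-1-\lambda\Big\},\tag{3}
$$

where $\lambda$ depends on the class of objectives:

- $\lambda=2(n-1)/q$ for $C^2$ objectives with $\nabla f(x^*)\ne0$;
- $\lambda=(n-1)/(q-1)$ for arbitrary $C^2$ objectives;
- $\lambda=\min\{2(n-1)/q,\ n/(q-1)\}$ for $C^\infty$ objectives, if $q\le n+1$;
- $\lambda=\min_{1\le j\le q}\,(j+1)/(j(q-j)+1)$, over integers $j$, for $C^\infty$ objectives, if $n=2$.

For $n=5$ and $m=q=4$, for example, the first three exponents are $9/8$, $4/3$ and $7/6$. The slow problems have linear constraints, and every run with globally solved subproblems is slow on them. The term $n-1-\lambda$ cannot be reduced by any other rule for choosing constraints when it is the larger term in (3).

Our packing lemma combines Minty's parametrization [8] with the arguments of Dudley [6] and Bronshtein and Ivanov [3] for approximating convex bodies. The example for the first term of (3) is inspired by Nemirovski's example for the cutting plane method [7, section XV.1.1]. When $\nabla f(x^*)\neq0$, the second term has the form familiar from clustering in branch-and-bound methods [5,9].

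Section 2 states the assumptions and the packing lemmas. Sections 3 and 4 contain the upper and lower bounds, which are compared in section 5. Section 6 records what remains open.

## 2. The basic algorithm and some lemmas

Fix $q>1$ and a finite set $T_0\subset T$. The following conditions are assumed throughout.

**CONDITION A1** We have $f\in C^2$ and $g\in C^\infty$, and the set $X_0=\{x: g(x,t)\le0,\ t\in T_0\}$ is compact.

**CONDITION A2** Problem (1) has a unique solution $x^*$, which is a strict local minimizer of order $q$. There is a vector $\xi$ such that $\xi^T\nabla_xg(x^*,t)\le-1$ for every $t\in T$ with $g(x^*,t)=0$.

**ALGORITHM 2.1**

*Initial.* Start from $T_0$ and $k=0$.

*Step 1.* Find $x^k$ such that $g(x^k,t)\le0$ for $t\in T_k$ and $f(x^k)\le f(x^*)$.

*Step 2.* Find a maximizer $t_k$ of $g(x^k,\cdot)$ on $T$, and put $\delta_k=g(x^k,t_k)$.

*Step 3.* If $\delta_k\le0$, stop. If not, put $T_{k+1}=T_k\cup\{t_k\}$, increase $k$ and return to Step 1.

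Step 1 covers the iterates considered in [15, section 4]. We call a run *global* if each $x^k$ minimizes $f$ subject to the constraints indexed by $T_k$.

**DEFINITION 2.1** For a given run, let $N(\delta)=\#\{k:\delta_k>\delta\}$. Let $\alpha_2$ be the supremum of

$$
\limsup_{\delta\to0}\frac{\log(1+N(\delta))}{\log(1/\delta)}
$$

over all runs on all problems satisfying Conditions A1 and A2 with the given $n,m,q$. Define $\alpha_{\rm reg}$ in the same way for problems with $\nabla f(x^*)\ne0$, and $\alpha_\infty$ for problems with $f\in C^\infty$.

We normalize $x^*=0$ and $f(0)=0$. The letters $c$ and $C$ denote positive constants that depend on the problem and may change from line to line. Put

$$
K=K(\delta)=\{k:\ \delta<\delta_k\le\tfrac98\delta\}.
$$

The iterates counted by $N(\delta)$ fall into $O(\log(1/\delta))$ such sets. The first lemma contains (2), and its proof follows [15].

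**LEMMA 2.1** *The number $N(\delta)$ is finite. For small $\delta$ and $k,l\in K$,*

$$
g(x^l,t_k)-g(x^k,t_k)\le\begin{cases}\delta/8,&l<k,\\-\delta,&l>k.\end{cases}\tag{4}
$$

*Moreover, $\xi^T\nabla_xg(x^k,t_k)\le-1/2$, the point $\hat x^k=x^k+2\delta_k\xi$ is feasible, and*

$$
-C\delta\le f(x^k)\le0,\qquad\|x^k\|\le C\delta^{1/q}.
$$

*If $\nabla f(0)=0$, then $q\ge2$ and $\|x^k\|\le C\delta^{1/(q-1)}$.*

*Proof* We have $g(x^l,t_k)\le\delta_l$ always, and $g(x^l,t_k)\le0$ for $l>k$. This gives (4). It also shows that the iterates with $\delta_k>\delta$ are $c\delta$-separated in $X_0$, so their number is finite.

By compactness and uniqueness of the solution, the points $x^k$, $k\in K$, tend to $0$ uniformly as $\delta\to0$. Choose $\epsilon>0$ such that $\xi^T\nabla_xg(x,t)\le-1/2$ whenever $\|x\|\le\epsilon$ and $t\in T^\epsilon=\{t\in T:g(0,t)\ge-\epsilon\}$. The other constraints hold strictly in a fixed neighbourhood of $0$. Hence $t_k\in T^\epsilon$ and $\hat x^k$ is feasible. So is $s\xi$ for small $s>0$.

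The displayed bounds follow from

$$
c\|\hat x^k\|^q\le f(\hat x^k)\le f(\hat x^k)-f(x^k)\le C\delta .
$$

If $\nabla f(0)=0$, then $cs^q\le f(s\xi)\le Cs^2$, so $q\ge2$. The right-hand side above can then be replaced by $C\delta(\|\hat x^k\|+\delta)$, which gives the last assertion. ■

**LEMMA 2.2** *Let $a_k,b_k\in\mathbb R^d$ lie in boxes with sides $A_1,\dots,A_d$ and $B_1,\dots,B_d$, respectively. If $(a_k-a_l)^T(b_k-b_l)\ge\eta>0$ for all $k\ne l$, then there are at most $C_d\prod_i(1+A_iB_i/\eta)^{1/2}$ indices.*

*Proof* Multiply the $i$th coordinate of each $a_k$ by $(B_i/A_i)^{1/2}$ and divide that of each $b_k$ by the same number. The inner products do not change. The points $a_k+b_k$ now lie in a box with sides $2(A_iB_i)^{1/2}$. They are $2\sqrt\eta$-separated because $\|a+b\|^2\ge4a^Tb$. ■

For $d=0$ the lemma says that there is at most one index. The next lemma saves one dimension by normalizing the gradients.

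**LEMMA 2.3** *Let $M\ge1$ and $\sigma\ge4\sqrt{M\delta}$. Suppose that $y_k,p_k\in\mathbb R^d$ satisfy $\|y_k\|\le r$, $\sigma\le\|p_k\|_\infty\le2\sigma$ and*

$$
p_k^T(y_l-y_k)-M\|y_l-y_k\|^2\le\begin{cases}\delta/4,&l<k,\\-3\delta/4,&l>k.\end{cases}\tag{5}
$$

*Then the number of indices is at most*

$$
C_{d,M}\,(1+r/\sigma)^d\,\big(1+\sigma\min\{r,\sigma\}/\delta\big)^{(d-1)/2}.
$$

*Proof* After splitting into $2d$ classes and permuting or reflecting coordinates, we may assume that the first coordinate of $p_k$ equals $\|p_k\|_\infty$. Choose $\theta_k\in[1/2,1]$ with $\theta_kp_k=(\sigma,b_k)$. Then $\|b_k\|_\infty\le\sigma$. Cover the ball of radius $r$ by $C(1+r/\sigma)^d$ cubes of diameter $\min\{r,\sigma/(2M)\}$.

Take two points in one cube, named so that $\Delta=y_l-y_k=(\Delta_1,\Delta')$ has $\Delta_1\ge0$. By (5),

$$
\sigma\Delta_1+b_k^T\Delta'\le\tfrac\sigma2(\Delta_1+\|\Delta'\|)+\tfrac\delta4 .
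$$

Thus $\Delta_1\le C\|\Delta'\|+\delta/(2\sigma)$, and therefore

$$
2M\|\Delta\|^2\le C_1\|\Delta'\|^2+M\delta^2/\sigma^2\le C_1\|\Delta'\|^2+\delta/16 .
$$

Adding (5) for $(k,l)$ and $(l,k)$, with weights $\theta_k$ and $\theta_l$, cancels the first coordinate:

$$
(b_l-b_k)^T\Delta'+2M\|\Delta\|^2\ge\delta/8 .
$$

Lemma 2.2 now applies in each cube, in dimension $d-1$, to the pairs $(y_k',\,b_k+C_1y_k')$ with $\eta=\delta/16$. ■

## 3. Upper bounds

In this section $\delta$ is small. The first estimate uses only the distance of the iterates from the solution.

**THEOREM 3.1** *For $0<r\le1$, at most $C(1+r/\delta)^{\min\{m,n-1\}/2}$ indices $k\in K$ satisfy $\|x^k\|\le r$.*

*Proof* Put $d_k(t)=g(x^k,t)-g(0,t)$. On a ball containing $T$, its first and second derivatives have norm at most $C_1r$. Adding (4) for $(k,l)$ and $(l,k)$ and using Taylor's formula, we get

$$
\tfrac78\delta\le d_k(t_k)-d_k(t_l)+d_l(t_l)-d_l(t_k)\le(b_k-b_l)^T(t_k-t_l),
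$$

where $b_k=\nabla d_k(t_k)+C_1rt_k$. Since $\|b_k\|\le Cr$, Lemma 2.2 gives the exponent $m/2$.

Next, (4) implies (5) for $y_k=x^k$, $p_k=\nabla_xg(x^k,t_k)$ and a fixed $M$. By Lemma 2.1, $c\le\|p_k\|_\infty\le C$. Lemma 2.3, with $d=n$ and finitely many values of $\sigma$, gives the exponent $(n-1)/2$. ■

If $\nabla f(0)\neq0$, the iterates lie close to a smooth level surface of $f$, and we can work within that surface.

**THEOREM 3.2** *If $\nabla f(0)\ne0$, then $|K|\le C\delta^{-A(\lambda)}\log(1/\delta)$ with $\lambda=2(n-1)/q$.*

*Proof* Use local $C^2$ coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ with $z=f(x)$. By Lemma 2.1, $|z_k|\le C\delta$ and $\|y_k\|\le r:=C\delta^{1/q}$. Split $K$ into boundedly many groups, in each of which $z_k$ varies by a sufficiently small multiple of $\delta$. Within a group, (4) implies (5) with $d=n-1$ and $p_k=\nabla_yg(x^k,t_k)$.

By (5), the points $y_k$ with $\|p_k\|_\infty<4\sqrt{M\delta}$ are $c\sqrt\delta$-separated. There are at most $C(1+r/\sqrt\delta)^{n-1}$ of them.

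The other indices form $O(\log(1/\delta))$ classes $\sigma\le\|p_k\|_\infty\le2\sigma$ with $4\sqrt{M\delta}\le\sigma\le C$. If $\sigma\ge r$, Lemma 2.3 bounds the size of a class by $C(r/\delta)^{(n-2)/2}$. If $\sigma<r$, it gives

$$
C(r/\sigma)^{n-1}(\sigma^2/\delta)^{(n-2)/2}\le C(r/\sqrt\delta)^{n-1}.
$$

Substituting the value of $r$ yields the two terms of (3). ■

If $\nabla f(0)=0$, the level surface may be singular. For smooth $f$ it still lies close to a cone, and this limits the number of iterates in the radial direction.

We use the uniformization theorem [1, Theorem 0.1]: a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map. In particular, a compact semialgebraic set of dimension $d$ is covered by the images of finitely many smooth maps defined on $[0,1]^d$.

**THEOREM 3.3** *Let $f\in C^\infty$ and $\nabla f(0)=0$. Then there is an integer $j$ with $2\le j\le q$ such that*

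$$
|K|\le C\delta^{-A(\lambda)}\log^2(1/\delta),\qquad\lambda=\min\Big\{\frac n{q-1},\ \frac{(n-1)j+1}{j(q-j)+1}\Big\}.
$$

*Proof* *Step 1: coordinates.* Let $\Phi(x)=x-\Lambda\|x\|^2\xi$. The Hessian of $g(\Phi(\cdot),t)$ is

$$
D\Phi^T\,\nabla_x^2g\,D\Phi-2\Lambda(\xi^T\nabla_xg)I .
$$

For large $\Lambda$ it is positive definite on a small ball about $0$, for all $t\in T^\epsilon$. The growth condition and the constraint qualification are preserved by a local diffeomorphism. We may therefore assume that all $g(\cdot,t_k)$, $k\in K$, are convex on this ball.

Since $f(s\xi)\ge cs^q$, the Taylor series of $f$ has a first nonzero homogeneous term $P$, of degree $j\in[2,q]$. Perturb and rescale $\xi$ so that $P(\xi)\ne0$. Then make a linear change of variables so that $\xi=e_n$, the last coordinate vector. Lemma 2.1 remains valid in these coordinates. Writing $x=(y,z)$ with $z\in\mathbb R$, define

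$$
\mathcal C=\{(y,\operatorname{Re}\zeta):\ y\in\mathbb R^{n-1},\ \zeta\in\mathbb C,\ P(y,\zeta)=0\}.
$$

The polynomial $P(y,\cdot)$ has the constant leading coefficient $P(e_n)$. Hence $\mathcal C$ is a closed semialgebraic cone of dimension $n-1$, on which $|z|\le C\|y\|$.

*Step 2: distance from the cone.* Let $C_2$ be a large constant. By Theorem 3.1, boundedly many $k\in K$ have $\|x^k\|\le C_2\delta$. Split the others into $O(\log(1/\delta))$ groups with $r\le\|x^k\|\le2r$ and $r\ge C_2\delta$.

Fix $k$ in such a group. On $[0,2\delta_k]$ put $\psi(s)=f(x^k+se_n)$ and $\pi(s)=P(x^k+se_n)$. Then

$$
|\psi-\pi|\le Cr^{j+1},\qquad|\psi'-\pi'|\le Cr^j .
$$

By Lemma 2.1, $\psi(0)\le0$ and $\psi(2\delta_k)\ge cr^q$. So the interval contains points $s_0,s_1$ with $\psi(s_0)=0$ and $\psi'(s_1)\ge cr^q/\delta$. Since $|\psi'|\le Cr^{j-1}$, we obtain

$$
r^{q-j+1}\le C\delta.\tag{6}
$$

Let $D$ be the distance from $s_0$ to the nearest complex root of $\pi$. Factoring $\pi$ gives $cD^j\le|\pi(s_0)|\le Cr^{j+1}$, so $D\le Cr^{1+1/j}$.

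If $D\ge5\delta$, then $|s_1-s_0|\le D/2$, and the same factorization gives $|\pi'(s_1)|\le C|\pi(s_0)|/D$. In that case

$$
cr^q/\delta\le\psi'(s_1)\le Cr^{j+1}/D+Cr^j\le Cr^{j+1}/D .
$$

In either case, $x^k$ can be moved onto $\mathcal C$ along $e_n$ by a distance of at most $CH$, where

$$
H=\delta+\min\{r^{1+1/j},\ \delta r^{j+1-q}\}.
$$

*Step 3: packing.* The ratio $H/r$ is small, so $\rho_k=\|y^k\|_\infty$ lies between $cr$ and $2r$. Apply the uniformization theorem to $\mathcal C\cap\{\|y\|_\infty=1\}$. After splitting into finitely many classes, we can write

$$
v_k:=x^k/\rho_k=\chi(u_k)+\tau_ke_n,\qquad u_k\in[0,1]^{n-2},\quad|\tau_k|\le CH/r,
$$

where $\chi$ is one of finitely many smooth maps that do not depend on $r$ or $\delta$.

Let $p_k=\nabla_xg(x^k,t_k)$ and $\mu_k=p_k^Tx^k$. Convexity and $g(0,t_k)\le0$ give $\mu_k\ge\delta$, while $\mu_k\le Cr$. Split further into $O(\log(1/\delta))$ classes with $\mu\le\mu_k\le2\mu$ and $\rho\le\rho_k\le2\rho$.

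By convexity, the bounds (4) also hold for $p_k^T(x^l-x^k)$. We have the identity

$$
\frac{p_k^T(x^l-x^k)}{\rho_l}=p_k^T(v_l-v_k)+\mu_k\Big(\frac1{\rho_k}-\frac1{\rho_l}\Big).
$$

Multiply it by $\mu/\mu_k$, and add the corresponding expression with $k$ and $l$ interchanged. The last terms cancel. With $\tilde p_k=(\mu/\mu_k)p_k$, this gives

$$
(\tilde p_k-\tilde p_l)^T(v_k-v_l)\ge\frac\delta{4\rho}-\frac\delta{8\rho}\ge\frac{c\delta}r\qquad(k\ne l).
$$

By Taylor's formula for $\chi$, the left-hand side is at most $(a_k-a_l)^T(b_k-b_l)$, where

$$
a_k=(u_k,\tau_k),\qquad b_k=\big(D\chi(u_k)^T\tilde p_k+C_3u_k,\ e_n^T\tilde p_k\big)
$$

for a suitable constant $C_3$. The vectors $b_k$ are bounded. By Lemma 2.2, the class has at most

$$
C(r/\delta)^{(n-2)/2}(H/\delta)^{1/2}\tag{7}
$$

elements.

*Step 4: the worst radius.* Since $r\le C\delta^{1/q}$, the summand $\delta$ in $H$ contributes at most $C\delta^{-(n-2)(q-1)/(2q)}$ to (7).

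For the other summand, write $r=\delta^\vartheta$. By (6), at the cost of a constant factor, we may assume $\vartheta\ge\vartheta_0:=1/(q-j+1)$. The contribution is $C\delta^{-\Psi(\vartheta)/2}$, where

$$
\Psi(\vartheta)=(n-2)(1-\vartheta)+\min\{1-(1+1/j)\vartheta,\ (q-j-1)\vartheta\}.
$$

The two entries of the minimum agree at $\vartheta_1=1/(q-j+1/j)>\vartheta_0$. The function $\Psi$ is affine on $[\vartheta_0,\vartheta_1]$ and decreases afterwards. Finally,

$$
\Psi(\vartheta_0)=n-1-\frac n{q-j+1},\qquad\Psi(\vartheta_1)=n-1-\frac{(n-1)j+1}{j(q-j)+1},
$$

and both values are at most $n-1-\lambda$. ■

## 4. Lower bounds

All our examples use the tangent planes of a convex function. Let $d\ge1$, and let $X$ be the polytope of points $(s,y,w)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$ with

$$
0\le s\le1,\qquad0\le y_i\le s,\qquad0\le w\le(d+1)s .
$$

We use one of two functions, distinguished by a parameter $\nu$:

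$$
\phi=s^\omega+\|y\|^2/s\quad(\nu=1,\ 1<\omega\le2),\qquad\phi=s^2+\|y\|^2\quad(\nu=\omega=2).
$$

Put $\phi=0$ at the origin and $h=\phi-w$. For $\tau\in[0,1]$ and $u\in[0,1]^{d-1}$, let

$$
\ell_{\tau,u}(s,y)=\omega\tau^{\omega-1}s-(\omega-1)\tau^\omega+\begin{cases}2u^Ty-\|u\|^2s,&\nu=1,\\2\tau u^Ty-\tau^2\|u\|^2,&\nu=2.\end{cases}
$$

With $B(s,\tau)=s^\omega-\tau^\omega-\omega\tau^{\omega-1}(s-\tau)\ge0$, we have for $s>0$

$$
\phi-\ell_{\tau,u}=B(s,\tau)+\begin{cases}s\|y/s-u\|^2,&\nu=1,\\\|y-\tau u\|^2,&\nu=2.\end{cases}\tag{8}
$$

This vanishes exactly when $\tau=s$ and $u=y/s$. For $p>\omega$ and $0\le\kappa\le(\omega-1)/2$, consider the linear constraints

$$
\ell_{\tau,u}(s,y)+\kappa\tau^p-w\le0.\tag{9}
$$

Fix $\Lambda\ge1$. Let $W_r$ consist of the points with $r\le s\le2r$, $y/s\in[0,1]^{d-1}$ and $h=\Lambda r^p$. For small $r$ we have $W_r\subset X$. We measure subsets of $W_r$ by Lebesgue measure in $(s/r,y/s)$, so that $W_r$ has measure one.

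**LEMMA 4.1** *Let $r$ be small. If a constraint (9) is violated at some point of $W_r$, then $\tau\ge r/2$. At least $cr^{-E}$ such constraints are needed to cut off all of $W_r$, where*

$$
E=\tfrac12\big[(p-\omega)+(d-1)(p-\nu)\big].
$$

*Proof* Violation means $\phi-\ell_{\tau,u}<\Lambda r^p+\kappa\tau^p$. Since $B(s,\tau)\ge(\omega-1)\tau^\omega-2\omega r\tau^{\omega-1}$, it follows that

$$
\tfrac12(\omega-1)\tau^\omega\le2\omega r\tau^{\omega-1}+r^\omega .
$$

Hence $\tau\le Cr$, and so $\phi-\ell_{\tau,u}\le Cr^p$. In this range $B(s,\tau)\ge cr^{\omega-2}(s-\tau)^2$. Now (8) gives

$$
|s-\tau|/r\le Cr^{(p-\omega)/2},\qquad\|y/s-u\|\le Cr^{(p-\nu)/2}.
$$

Thus $\tau\ge r/2$, and the constraint cuts off a set of measure at most $Cr^E$. ■

The objectives are built from the four functions in table 1, where $a$ is a positive integer. Type II is $C^2$ and the others are polynomials.

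*Table 1. The functions $F$. Type IV is used only for $d=1$.*

| Type | $F$ | $\nu$ | $\omega$ | $(a,b)$ | $\gamma$ |
|---|---|---|---|---|---|
| I | $w-s^2-\lVert y\rVert^2$ | 2 | 2 | $(1,0)$ | 0 |
| II | $sw-\lVert y\rVert^2-\lvert s\rvert^{1+\omega}$ | 1 | rational in $(1,2)$ | $(1,1)$ | 1 |
| III | $(sw-\lVert y\rVert^2)^a-s^{2a+1}$ | 1 | $1+1/a$ | $(a,a)$ | $2a-1/a$ |
| IV | $w^a-s^{a+1}$ | 1 | $1+1/a$ | $(a,0)$ | $a-1/a$ |

In each case $F=s^b[(s^\omega-h)^a-s^{a\omega}]$ on $X$, and $\gamma=b+(a-1)\omega$. It follows that, on $X$,

$$
\begin{aligned}
F&\ge s^\gamma|h|&&\text{if }h\le0,\\
F&\le-s^\gamma h&&\text{if }0\le h\le s^\omega,\\
F&\ge-ar^\gamma h&&\text{if }s\le r\text{ and }0\le h\le r^\omega.
\end{aligned}\tag{10}
$$

The last line is the mean value theorem in $h$, which also gives $|F|\le C|h|$ on $X$.

To put the examples in the form (1), we take $q$ rational and substitute a suitable integer power of $t_1\in[0,1]$ for $\tau$. Every family of constraints then depends polynomially on its index. The finitely many ordinary inequalities are represented by isolated indices, which form $T_0$. We place the index cubes and these points disjointly in $\mathbb R^m$, and extend $g$ smoothly by cutoff functions in $t$. The constraints are linear in $x$, so global solutions of the subproblems are KKT points, as required in [15].

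**THEOREM 4.1** *Let $m\ge d=n-1$ and let $q$ be rational. Take $F$ from table 1 with $p:=q-\gamma>\omega$, and take $\kappa=(\omega-1)/2$. The problem of minimizing $F$ over $X$ subject to (9) satisfies Conditions A1 and A2.*

*Let $\delta$ be small, and let $S\supset T_0$ be any finite subset of $T$ whose subproblem has a global solution with violation at most $\delta$. Then*

$$
|S|\ge c\,\delta^{-(n-1-\lambda)/2},\qquad\lambda=\frac{\omega+(n-2)\nu}{q-\gamma}.\tag{11}
$$

*In particular, every global run needs this order of iterations to reach violation $\delta$.*

*Proof* At a feasible point with $s>0$, the choice $\tau=s$, $u=y/s$ gives $h\le-\kappa s^p$. By (10), $F\ge\kappa s^q\ge c\|x\|^q$. The origin is feasible, and (9) is active there only for $\tau=0$. The direction $(1,\frac12,\dots,\frac12,d)$ strictly decreases every active constraint function. This verifies both conditions.

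Take $\Lambda=1$, and suppose that some point of $W_r$ satisfies the constraints indexed by $S$. By (10), every global solution $(s,y,w)$ of the subproblem has $F\le-r^q$. Hence $h>0$ there, and the violation is at least $h+\kappa s^p$.

If $s\ge r$, the violation is at least $\kappa r^p$. If $s\le r$, the last line of (10) shows that $h>r^\omega$ or $h\ge r^p/a$. In all cases the violation is at least $c_0r^p$, for a fixed $c_0>0$.

Now choose $r$ with $c_0r^p=2\delta$. Then $S$ must cut off all of $W_r$. Lemma 4.1 gives (11), since $E/p=(n-1-\lambda)/2$. ■

The second construction has two families of constraints. One enforces the growth condition. The other is more strongly violated near the solution, and so is selected first.

**THEOREM 4.2** *Let $n\ge3$, $d=\min\{m,n-2\}$ and let $q>1$ be rational. For each integer $a>1/(q-1)$ there is a problem satisfying Conditions A1 and A2, with linear constraints, polynomial $f$ and $\nabla f(x^*)\ne0$, on which every global run needs at least*

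$$
c\,\delta^{-[d(q-1)-1/a]/(2q)}
$$

*iterations to reach violation $\delta$, for all small $\delta$.*

*Proof* Take $F$ of type III, so that $\omega<q$. Minimize $f=F+z$ over $X\times[0,1]$, subject to (9) with $\kappa=0$ and to

$$
q\tau^{q-1}s-(q-1)\tau^q-z\le0,\qquad\tau\in[0,1].\tag{12}
$$

If $n>d+2$, add variables restricted to $[0,1]$ and add their sum to $f$. They vanish in every global run, and we omit them.

The largest left-hand sides in (9) and (12) are $h$ and $s^q-z$. For $s>0$, both are attained only with $\tau=s$. On the feasible set, therefore, $f\ge z\ge s^q$, and so $f\ge c\|x\|^q$. The constraint qualification holds with the direction used in Theorem 4.1, extended by ones.

Put $L=2q/(q-1)$, and define $W_r$ with $p=q$ and $\Lambda=2aL^{q+\gamma}$. The constraints (12) with $\tau>Lr$ hold on $W_r\times\{0\}$.

Fix a small $r$. We claim that, as long as the added constraints (9) have not cut off all of $W_r$, we have $\delta_k\ge c_0r^q$, and no constraint (12) with $\tau\le Lr$ is added.

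By induction, some point of $W_r\times\{0\}$ is feasible for the current subproblem. By (10), the current iterate satisfies

$$
F+z\le-\Lambda r^{q+\gamma}.\tag{13}
$$

In particular $h>0$. There are two cases.

If $s\le Lr$, then $h>(Lr)^q$. Otherwise (10) would give $F\ge-a(Lr)^{q+\gamma}$, contrary to (13). Thus $h>s^q-z$, a constraint (9) is added, and $\delta_k>r^q$.

If $s>Lr$, any added constraint has $\tau=s>Lr$. By (13), $z\le-F\le Ch\le C\delta_k$. Hence $r^q\le s^q\le\delta_k+z\le C\delta_k$.

This proves the claim. Choose $r$ with $c_0r^q=2\delta$, and apply Lemma 4.1 with $2E=d(q-1)-1/a$. ■

## 5. Convergence rate

We now compare the bounds. Recall the function $A$ from (3). Put

$$
\lambda_0=\min\Big\{\frac{2(n-1)}q,\ \frac n{q-1}\Big\},
$$

$$
\lambda_-=\min\Big\{\lambda_0,\ \min_{2\le j\le q}\frac{(n-1)j+1}{j(q-j)+1}\Big\},\qquad
\lambda_+=\min\Big\{\lambda_0,\ \min_{2\le a\le q/2}\frac{(n-1)a+1}{a(q-2a)+1}\Big\}.
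$$

Here $j$ and $a$ are integers, and empty minima are omitted.

**THEOREM 5.1** *Let $n\ge2$, $m\ge1$ and $q>1$. If $m\le n-2$, then*

$$
\alpha_{\rm reg}=\alpha_\infty=\alpha_2=\frac{m(q-1)}{2q}.
$$

*If $m\ge n-1$, the following statements hold.*

(i) *$\alpha_{\rm reg}=A\big(2(n-1)/q\big)$ and $\alpha_2=A\big((n-1)/(q-1)\big)$.*

(ii) *$A(\lambda_+)\le\alpha_\infty\le A(\lambda_-)$.*

(iii) *If $q\le n+1$, then $\alpha_\infty=A(\lambda_0)$.*

(iv) *If $n=2$, then $\alpha_\infty=0$ for $q\le2$, and for $j=1,2,\dots$,*

$$
\alpha_\infty=\frac{j(q-j-1)}{2\,[\,j(q-j)+1\,]}\qquad\text{when }\ j(j+1)\le q\le(j+1)(j+2).
$$

*Proof* A minimizer of order $q'<q$ is also of order $q$. By continuity of the exponents in section 4, it is enough to prove the lower bounds for rational $q$.

Letting $a\to\infty$ in Theorem 4.2 shows that all three exponents are at least $\min\{m,n-2\}(q-1)/(2q)$. For $n=2$ this bound is trivial. If $m\le n-2$, Theorem 3.1 with $r=C\delta^{1/q}$ gives the matching upper bound.

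Let $m\ge n-1$. Each function in table 1 with $p=q-\gamma>0$ yields the lower bound $A(\lambda)$ for its class of objectives, with $\lambda$ as in (11). Indeed, the first term of (3) has just been obtained. If $p>\omega$, Theorem 4.1 supplies the second term. If $p\le\omega$, the second term is not needed, since

$$
n-1-\lambda\le(n-2)(1-\nu/p)\le(n-2)(q-1)/q .
$$

Type I gives $\lambda=2(n-1)/q$. Type II gives $\lambda\to(n-1)/(q-1)$ as $\omega\to1$. Types I and III together give $\lambda_+$. This proves the lower bounds in (i) and (ii).

Theorem 3.2 gives the upper bound for $\alpha_{\rm reg}$. This bound is at most $A((n-1)/(q-1))$: for $q\ge2$ we have $2/q\ge1/(q-1)$, and for $q<2$ the second term of (3) is negative in both expressions. If $\nabla f(0)=0$, Theorem 3.1 with $r=C\delta^{1/(q-1)}$ gives the exponent $(n-1)(q-2)/(2(q-1))$. This proves (i). Theorems 3.2 and 3.3 give the upper bound in (ii).

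If $q\le n+1$ and $2\le j\le q$, then

$$
\frac{n-1+1/j}{q-j+1/j}\ge\frac{n-1+1/j}{q-2+1/j}\ge\frac n{q-1}.
$$

Thus $\lambda_-=\lambda_0\ge\lambda_+$, and (iii) follows from (ii).

Finally, let $n=2$ and $\lambda_j=(j+1)/(j(q-j)+1)$ for $1\le j\le q$. Then $\lambda_-=\min_{j\ge1}\lambda_j$, and type IV with $a=j$ gives the lower bound $A(\lambda_j)$. Hence $\alpha_\infty=A(\lambda_-)$. The identity

$$
\frac1{\lambda_{j+1}}-\frac1{\lambda_j}=\frac q{(j+1)(j+2)}-1
$$

identifies the minimizing $j$ and gives (iv). ■

In (i), the second term of (3) takes over at $q=n$ for $\alpha_{\rm reg}$, but already at $q=1+\sqrt{n-1}$ for $\alpha_2$.

When accuracy is measured by the distance to the solution, the three classes of objectives have the same exponent.

**THEOREM 5.2** *Let $R(r)=\#\{k:\|x^k-x^*\|\ge r\}$ and*

$$
\beta=\tfrac12\min\Big\{m(q-1),\ \max\{(n-2)(q-1),\ (n-1)(q-2)\}\Big\}.
$$

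*Under Conditions A1 and A2, every run satisfies $R(r)=O(r^{-\beta}\log^2(1/r))$. If $0<\epsilon<\beta$, there is a problem satisfying these conditions, with linear constraints, polynomial $f$ and $\nabla f(x^*)\ne0$, on which every global run has $R(r)\ge cr^{-\beta+\epsilon}$ for all small $r$.*

*Proof* Note that $\beta=q\alpha_{\rm reg}$. By Lemma 2.1, $R(r)\le N(cr^q)$ for small $r$. If $\nabla f(0)\ne0$, the upper bound follows from Theorems 3.1 and 3.2.

If $\nabla f(0)=0$, then $R(r)\le N(cr^{q-1})$. By Theorem 3.1, this is at most $Cr^{-\min\{m,n-1\}(q-2)/2}\log(1/r)$, and $\min\{m,n-1\}(q-2)/2\le\beta$.

For the lower bound we may again take $q$ rational. If $m\ge n-1$ and $q>n$, use Theorem 4.1 with type I. Otherwise use Theorem 4.2 with large $a$. In either case $E\ge\beta-\epsilon$.

The proofs of these theorems show that $\delta_k\ge c_0r^q$ until the constraints (9) have cut off all of $W_r$. This must eventually happen, because $N(\delta)$ is finite. By Lemma 4.1, the run adds at least $cr^{-E}$ constraints (9) with $\tau\ge r/2$.

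In Theorem 4.2, such a constraint comes from an iterate with $s=\tau$. For type I, its left-hand side is at most $2d\tau s-\tau^2/2$ on $X$, so it comes from an iterate with $s>\tau/(4d)$. Hence $R(r/(8d))\ge cr^{-E}$. ■

## 6. Conclusions

Under Conditions A1 and A2, and for iterates with $f(x^k)\le f(x^*)$, we have turned the error estimate of [15] into iteration bounds whose exponents cannot be lowered. For the distance to the solution the answer is complete. For the violation it is complete for $C^2$ objectives and for objectives with nonzero gradient at the solution.

The violation exponent remains undetermined for $C^\infty$ objectives when $n\ge3$, $m\ge n-1$ and $q>n+1$ all hold. There we have only the bounds of Theorem 5.1(ii). For fixed $n$, both $\lambda_-$ and $\lambda_+$ equal $(n-1)/q+\Theta(q^{-3/2})$ as $q\to\infty$, but the bounds do not coincide.
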